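\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{result}{Result}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\fr}{\operatorname{fr}}
\newcommand{\pr}{\operatorname{pr}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}
\title{Partial Identification and Long-Run Coordination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cripps (2024) described what is commonly learned when private signals do not identify the state. We describe what the agents can coordinate on. There are finitely many agents, states, actions and signals, and signal profiles are i.i.d.\ given the state, with an arbitrary joint distribution. The probability of miscoordination can be made to vanish if and only if there is a never-failing rule in which each agent uses just two things: the set of states she identifies, and the order in which her different signals first appeared. This order and the empirical frequencies of her signals also attain the best exponential rate of coordination. The proofs use the recent homogeneous dual Ramsey theorem.
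\end{abstract}
\maketitle

\section{Introduction}

Cripps, Ely, Mailath and Samuelson \cite{CEMS} proved that, with finitely many states and finite i.i.d.\ signals, a state that everyone learns becomes approximate common knowledge. Cripps \cite{Cripps} allowed each agent to identify only a partition of the states. Under a support assumption, he showed that the agents commonly learn the finest common coarsening of their partitions. Both papers are motivated by coordination. Here we characterize, for every finite i.i.d.\ information structure, the coordination problems that agents can solve in the long run.

When everyone identifies the state, the answer is simple: the agents fix a successful action profile for each state and wait for the data. Under partial identification, what is learned no longer determines what can be done. The correlation between the agents' signals may vary across states that no agent can tell apart, and their actions can inherit this correlation. In Example \ref{eg}, two agents learn nothing about the state, yet the probability that their actions suit it tends to one. Neither a bounded number of signals nor the frequencies of the signals would let them do this. One must therefore consider all functions of arbitrarily long histories.

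Proposition \ref{main} shows that one finite statistic has to be added to the identification partitions, and that this is enough. The statistic is an agent's \emph{precedence list}: her distinct signals in the order of their first appearance. Miscoordination can be made to vanish if and only if some rule based on identified sets and precedence lists never fails. This is a finite condition. When it holds, miscoordination vanishes exponentially fast and success is commonly learned. If the successful profiles are strict Nash equilibria, the agents can also coordinate in equilibrium. Proposition \ref{speed} shows that frequencies and precedence lists attain every exponential rate that any strategies attain. Proposition \ref{talk} determines what can be commonly learned with a conversation of bounded length.

Frick, Iijima and Ishii \cite{FII} found the rate of coordination on a strict equilibrium when everyone identifies the state. That rate does not depend on how the signals are correlated, whereas ours can. There is also related work in information theory and computer science, going back to Witsenhausen \cite{Wit}. For signals with full joint support, the limits on coordination follow from the reverse hypercontractive inequality of \cite{MOS}. H\k{a}z{\l}a, Holenstein and Mossel \cite{HHM} give related bounds under a condition on maximal correlation. The algorithms in \cite{GKS,DMN} approximate what two agents can generate from one known source, but do not decide whether an error tends exactly to zero. Alekseev and Filmus \cite{AF} show that nearly successful strategies are close to always successful ones, for one signal distribution and under restrictions on its alphabet or support.

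The necessity half of each of our propositions rests on the homogeneous dual Ramsey theorem. This was posed as a problem by Kechris, Soki\'c and Todor\v{c}evi\'c \cite{KST} and proved in the recent preprint \cite{HDR}. We state it as Result \ref{hdr} and do not reprove it. Our main step, Lemma \ref{key}, uses it to turn strategies that rarely fail into a rule that never fails.

Section 2 sets out the model, the example and the definition of a precedence rule. Section 3 starts with two lemmas, whose proofs are in the Appendix, and then proves the three propositions.

\section{The Model and Definitions}

The information structure is that of \cite{Cripps}. The agents are $\ell\in[L]:=\{1,\dots,L\}$. A state $\theta$ is drawn from a finite set $\Theta$ according to a common prior $p$ with full support. In each period $0,1,2,\dots$ a profile of signals is drawn independently from $\pi^\theta\in\Delta(X)$, where $X=X_1\times\dots\times X_L$ is finite. Agent $\ell$ sees only her own component. At date $t$ the joint history is $h_t\in X^t$ and her history is $h_{\ell t}\in X_\ell^t$. Their empirical measures are $\hat\pi_t$ and $\hat\phi_{\ell t}$. We write $\PP$ for the induced probability on $\Theta\times X^\infty$ and $\PP^\theta$ for its conditional given $\theta$.

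For $\nu\in\Delta(X)$, let $\nu_\ell$ be its marginal on $X_\ell$, and put $\phi^\theta_\ell:=\pi^\theta_\ell$. Two states lie in the same cell of agent $\ell$'s \emph{identification partition} if they give her the same marginal. So a cell can be named by its marginal.

The signals have \emph{pairwise full support} if, in each state, every pair of signals of two different agents has positive probability. This is Assumption 1 of \cite{Cripps}. We impose it only in the last part of Corollary \ref{rate}.

\begin{definition}
A \emph{coordination problem} consists of a nonempty finite action set $A_\ell$ for each agent and a set $W_\theta\subset A_1\times\dots\times A_L$ of successful profiles for each state.
\end{definition}

A date-$t$ strategy is a map $f_\ell:X_\ell^t\to\Delta(A_\ell)$. Let $e^\theta(f)$ be the probability in state $\theta$ that the profile $f$ fails, that is, that the actions are not in $W_\theta$. Let
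$$
e_t:=\min_f\sum_\theta p_\theta e^\theta(f),
$$
where the minimum is over date-$t$ profiles. Signals can be ignored, so $e_t$ is nonincreasing. The problem is \emph{solvable in the long run} if $e_t\to0$.

If all agents receive one for success and zero for failure, a profile attaining $e_t$ is an equilibrium. We also allow general payoffs $u_\ell(a,\theta)$. These make the problem \emph{strict} if every profile in $W_\theta$ is a strict Nash equilibrium of the game $u(\cdot,\theta)$, for every $\theta$. The problem of investing correctly in the game of \cite{CEMS} is strict.

\begin{example}[Coordination without Learning]\label{eg}
Each of two agents adopts one of the technologies $1,2,3$. Exactly one pair of technologies $\theta=(i,j)$ is incompatible, and the nine states are equally likely. The agents succeed unless they choose the pair $\theta$. Each has the signals $0,1,2,3$. Figure \ref{f1} gives the signal distribution in state $(1,1)$. The distribution in state $(i,j)$ is obtained by exchanging rows $1$ and $i$ and columns $1$ and $j$. Thus the profiles $(i,j)$, $(i,0)$ and $(0,j)$ are impossible in that state.

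\begin{figure}[ht]
$$
\begin{array}{c|cccc}
 & x_2=0 & x_2=1 & x_2=2 & x_2=3\\ \hline
x_1=0 & 4&0&1&1\\
x_1=1 & 0&0&3&3\\
x_1=2 & 1&3&1&1\\
x_1=3 & 1&3&1&1
\end{array}
$$
\caption{The Distribution $\pi^{(1,1)}$, in Multiples of $1/24$}\label{f1}
\end{figure}

All the marginals are uniform, so neither agent ever revises her prior. Suppose, however, that each adopts the technology named by her first nonzero signal. Consider the first profile other than $(0,0)$. If both its entries are nonzero, it is the pair chosen, and it is not $(i,j)$. If it is $(x_1,0)$, then agent 1 chooses $x_1\neq i$. If it is $(0,x_2)$, then agent 2 chooses $x_2\ne j$. The agents can fail only if every profile so far is $(0,0)$. After that history any strategies fail with probability $1/9$. Hence $e_t=6^{-t}/9$.

By contrast, if each agent uses only her empirical measure, the probability of failure stays bounded away from zero. This is shown in the Appendix.
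\end{example}

\subsection{Precedence Rules and Common Learning}

A \emph{word} is a finite sequence. For a word $w$, let $\fr(w)$ be its empirical measure. Its \emph{precedence list} $\pr(w)$ is obtained by keeping only the first occurrence of each letter. For instance, $\pr(0,0,3,0,1,3)=(0,3,1)$. A \emph{listing} of a finite set is a word that contains each element exactly once. If $z$ is a word of signal profiles, $z_\ell$ denotes agent $\ell$'s component.

For $\nu\in\Delta(X)$, the precedence lists that the agents can hold together are
$$
O(\nu):=\bigl\{(\pr(z_1),\dots,\pr(z_L)) : z \text{ is a listing of }\supp\nu\bigr\}.
$$
Let $z$ be any word with letters in $\supp\nu$. Then
\begin{equation}\label{lists}
\text{each $z_\ell$ contains all of $\supp\nu_\ell$}\quad\Longrightarrow\quad(\pr(z_\ell))_{\ell\in[L]}\in O(\nu).
\end{equation}
To see this, delete the repeated profiles from $z$ and append the missing ones. Neither operation changes any agent's list.

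\begin{definition}[Precedence Rule]
A \emph{precedence rule} $s$ specifies an action $s_\ell(\phi,o)\in A_\ell$ for each agent $\ell$, each $\phi\in\Delta(X_\ell)$ and each listing $o$ of $\supp\phi$. The profiles it can produce under $\nu\in\Delta(X)$ are
$$
s(\nu):=\bigl\{(s_\ell(\nu_\ell,o_\ell))_{\ell\in[L]}:(o_1,\dots,o_L)\in O(\nu)\bigr\}.
$$
The rule \emph{solves} the problem if $s(\pi^\theta)\subset W_\theta$ for all $\theta$.
\end{definition}

Whether $s$ solves the problem depends only on the actions $s_\ell(\phi^\theta_\ell,o)$, one for each cell and each list. The existence of such a rule can therefore be checked by a finite search. The only features of the signals that enter are the identification partitions and the supports of the $\pi^\theta$.

An event $F$ is \emph{$q$-evident} at $t$ if $\PP(F\mid h_{\ell t})\geq q$ for every agent at every point of $F$. By Monderer and Samet \cite{MS}, any event that contains such an $F$ is common $q$-belief on $F$. A set $Q\subset\Theta$ is \emph{commonly learned} if, for all $\theta\in Q$ and $q<1$, the $\PP^\theta$-probability that $Q$ is common $q$-belief at $t$ tends to one. Similarly, given a strategy profile for each date, success is commonly learned if, for all $q<1$, the probability that success at $t$ is common $q$-belief at $t$ tends to one.

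\section{Long-Run Coordination}

\subsection{Evident Events and Colorings}

To carry out a precedence rule, the agents need an evident event on which they all identify their cells correctly. The proof in \cite{Cripps} uses balls in the total variation norm and relies on pairwise full support. We instead bound the frequency of each set of signals by a concave function of its probability. This device comes from Lov\'asz and Simonovits \cite{LS}. For $\varepsilon\in(0,1)$ let $g(y):=y+\varepsilon y(1-y)$, and for $\phi\in\Delta(X_\ell)$ let
$$
N(\phi):=\{\psi\in\Delta(X_\ell):\psi(S)\leq g(\phi(S))\text{ for all }S\subset X_\ell\}.
$$
Let $F_t$ be the event that, for the true state $\theta$, every profile in $h_t$ lies in $\supp\pi^\theta$ and $\hat\phi_{\ell t}\in N(\phi^\theta_\ell)$ for every $\ell$.

\begin{lemma}\label{evident}
There are $\varepsilon\in(0,1)$ and $C,c>0$ such that the following hold for all $t\geq1$.
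\begin{enumerate}
\item Every element of $N(\phi)$ has the same support as $\phi$. If $\phi^\theta_\ell\ne\phi^{\theta'}_\ell$, then $N(\phi^\theta_\ell)$ and $N(\phi^{\theta'}_\ell)$ are disjoint.
\item $\PP^\theta(F_t)\geq1-Ce^{-ct}$ for all $\theta$.
\item $F_t$ is $(1-Ce^{-ct})$-evident at $t$.
\end{enumerate}
\end{lemma}

To show that other strategies can do no better, we use the following theorem \cite[Theorem 2]{HDR}. A \emph{$k$-equipartition} of a finite set is a partition into $k$ unlabeled blocks of equal size.

\begin{result}[Homogeneous Dual Ramsey Theorem]\label{hdr}
Let $k$, $M$ and $r$ be positive integers, where $k$ divides $M$. There is a multiple $n$ of $M$ with the following property. For every coloring of the $k$-equipartitions of $[n]$ with $r$ colors, there is an $M$-equipartition of $[n]$ such that all the $k$-equipartitions coarser than it have the same color.
\end{result}

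We regard a word of length $n$ as a map on $[n]$. Call $\rho:[n]\to[m]$ \emph{even} if it takes each value $n/m$ times and $\pr(\rho)=(1,\dots,m)$. If $w$ has length $m$ and $\rho$ is even, the longer word $w\circ\rho$ has the same empirical measure and precedence list as $w$. The next lemma says that, after a suitable stretching of this kind, a coloring detects no other feature of $w$.

\begin{lemma}\label{canon}
Let $Z$ be a finite set and let $m,B,r$ be positive integers. There are $n_1,\dots,n_B$ with the following property. For every coloring $\chi$ of $Z^{n_1}\times\dots\times Z^{n_B}$ with $r$ colors, there are even maps $\rho_b:[n_b]\to[m]$ such that
$$
\chi(w^1\circ\rho_1,\dots,w^B\circ\rho_B),\qquad w^1,\dots,w^B\in Z^m,
$$
depends on each $w^b$ only through $\fr(w^b)$ and $\pr(w^b)$.
\end{lemma}

The passage from equal blocks to general rational frequencies is due to \cite{KST}; see also \cite[Appendix A.4]{BKT}. The passage from one word to $B$ words is the usual product argument of Ramsey theory. The Appendix gives both.

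\subsection{Coordination}

We first explain the main step in the example.

\setcounter{example}{0}
\begin{example}[Continued]
Nature could generate the signals in state $\theta$ from a deck of $n$ cards, where $n$ is a multiple of $24$. Each card shows a signal profile, and the profiles occur in the proportions $\pi^\theta$. In each period nature picks a random position in the deck and tells each agent her entry on that card.

Now use the same sequence of positions for all such decks, in all nine states. The number of decks does not depend on $t$. So, if the agents' strategies fail rarely enough, there is one sequence of positions at which they succeed for every deck. Once that sequence is fixed, an agent's action is a coloring of her side of the deck. By Lemma \ref{canon}, on a suitable family of decks this color depends only on her marginal and her precedence list. This defines a precedence rule that never fails.
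\end{example}

In general the probabilities may be irrational, and we then mix several rational decks. We state the step for an arbitrary finite family of distributions, because it will later be applied to distributions other than the $\pi^\theta$.

\begin{lemma}\label{key}
Let $I$ be a finite set. For each $i\in I$ let $\nu^i\in\Delta(X)$ and $W^i\subset A_1\times\dots\times A_L$. There is $\delta>0$ with the following property. Suppose that, at some date $t$, some strategy profile plays outside $W^i$ with probability less than $\delta$ when the signals are i.i.d.\ from $\nu^i$, for every $i$. Then some precedence rule satisfies $s(\nu^i)\subset W^i$ for every $i$.
\end{lemma}

\begin{proof}
\emph{(1) A rational decomposition.} Consider the families $(\mu^i)_{i\in I}$ of vectors in $\mathbb R^X$ such that each $\mu^i$ sums to one and vanishes off $\supp\nu^i$, and $\mu^i_\ell=\mu^j_\ell$ whenever $\nu^i_\ell=\nu^j_\ell$. They form an affine space defined by rational equations, so its rational points are dense in it. The families in which every $\mu^i$ is positive on $\supp\nu^i$ form a relatively open subset that contains $(\nu^i)_{i\in I}$. Hence $(\nu^i)_{i\in I}$ is a convex combination of finitely many rational points of this subset:
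$$
\nu^i=\sum_{b=1}^B\alpha_b\,\nu^{i,b},\qquad i\in I.
$$
The weights $\alpha_b$ do not depend on $i$, and $\supp\nu^{i,b}=\supp\nu^i$. Moreover, if $\phi=\nu^i_\ell$, the marginal $\nu^{i,b}_\ell$ depends only on $\ell$, $\phi$ and $b$. We denote it by $\phi^{(b)}$.

Let $m$ be a common denominator of the entries of all the $\nu^{i,b}$. Let $Z$ be the disjoint union of the $X_\ell$, and let $r=\sum_\ell|A_\ell|$. Take $n_1,\dots,n_B$ from Lemma \ref{canon} and put
$$
\delta:=|I|^{-1}|X|^{-(n_1+\dots+n_B)}.
$$

\emph{(2) Success on every deck.} An \emph{$i$-deck} is a tuple $y=(y^1,\dots,y^B)$ with $y^b\in X^{n_b}$ and $\fr(y^b)=\nu^{i,b}$. Draw a sequence $\xi$ of $t$ independent positions, where the position $(b,k)$, $k\in[n_b]$, has probability $\alpha_b/n_b$. For any tuple $y$ of words with lengths $n_1,\dots,n_B$, let $y[\xi]$ be the word of length $t$ obtained by reading $y$ at these positions. If $y$ is an $i$-deck, then $y[\xi]$ is i.i.d.\ from $\sum_b\alpha_b\nu^{i,b}=\nu^i$.

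Independently of $\xi$, draw an action for each agent and each history from her strategy. This gives a random pure profile $f$. For each $i$ and each $i$-deck $y$, the condition
\begin{equation}\label{deck}
\bigl(f_\ell(y_\ell[\xi])\bigr)_{\ell\in[L]}\in W^i
\end{equation}
fails with probability less than $\delta$. There are at most $1/\delta$ pairs $(i,y)$. We can therefore fix a realization of $(\xi,f)$ at which (\ref{deck}) holds for all of them.

\emph{(3) The rule.} Color $v\in Z^{n_1}\times\dots\times Z^{n_B}$ by $\chi(v):=f_\ell(v[\xi])$ if all its letters are in $X_\ell$, and arbitrarily if there is no such $\ell$. Let $\rho_1,\dots,\rho_B$ be the even maps given by Lemma \ref{canon}.

Take a marginal $\phi=\nu^i_\ell$ and a listing $o$ of its support. Each $\phi^{(b)}$ has the same support as $\phi$, and its entries are multiples of $1/m$. So there are words $w^b\in X_\ell^m$ with $\fr(w^b)=\phi^{(b)}$ and $\pr(w^b)=o$. Define
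$$
s_\ell(\phi,o):=\chi(w^1\circ\rho_1,\dots,w^B\circ\rho_B).
$$
By Lemma \ref{canon}, this does not depend on the words chosen. At other distributions define $s_\ell$ arbitrarily.

\emph{(4) The rule never fails.} Let $(o_1,\dots,o_L)\in O(\nu^i)$ arise from the listing $z$ of $\supp\nu^i$. For each $b$, extend $z$ to a word $z^b\in X^m$ with $\fr(z^b)=\nu^{i,b}$. Then $y:=(z^1\circ\rho_1,\dots,z^B\circ\rho_B)$ is an $i$-deck. Each component $z^b_\ell$ has empirical measure $\nu^{i,b}_\ell$ and precedence list $o_\ell$. Therefore $s_\ell(\nu^i_\ell,o_\ell)=f_\ell(y_\ell[\xi])$ for every $\ell$. By (\ref{deck}), this profile of actions is in $W^i$.
\end{proof}

We can now prove the main result.

\begin{proposition}\label{main}
For every information structure and coordination problem in Section 2, the following are equivalent.
\begin{enumerate}
\item[(a)] The problem is solvable in the long run.
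\item[(b)] Some precedence rule solves the problem.
\item[(c)] For every $t\ge1$ some pure strategy profile succeeds throughout the event $F_t$.
\end{enumerate}
Under (c), $e_t\leq Ce^{-ct}$ and success is commonly learned. If the problem is strict, these conditions are also equivalent to the following.
\begin{enumerate}
\item[(d)] For all large $t$, the game played at date $t$ has a Bayesian Nash equilibrium that fails with probability at most $Ce^{-ct}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{(a) implies (b).} The prior has full support, so under the optimal profiles the probability of failure tends to zero in every state. Apply Lemma \ref{key} to the pairs $(\pi^\theta,W_\theta)$.

\emph{(b) implies (c).} Let $s$ solve the problem. If $\hat\phi_{\ell t}\in N(\phi)$ for one of agent $\ell$'s marginals $\phi$, let her play $s_\ell(\phi,\pr(h_{\ell t}))$. This is well defined by Lemma \ref{evident}(1). At other histories let her play any action. On $F_t$ each agent selects her true marginal $\phi^\theta_\ell$ and has seen every signal in its support. By (\ref{lists}), the agents' lists form an element of $O(\pi^\theta)$. Their actions are therefore in $s(\pi^\theta)\subset W_\theta$.

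\emph{Consequences of (c).} Lemma \ref{evident}(2) gives $e_t\le Ce^{-ct}$, and hence (a). Parts (2) and (3) of that lemma show that success is commonly learned.

\emph{Equilibrium.} Clearly (d) implies (a). To obtain (d) we make an observation that will be used again below. Let $f$ be a pure profile and let $T_\ell$ be a set of histories for each agent. Let $G$ be an event on which $f$ succeeds and $h_{\ell t}\in T_\ell$ for all $\ell$. Suppose that
\begin{equation}\label{belief}
\PP(G\mid h_{\ell t})\geq q\qquad\text{for all $\ell$ and all }h_{\ell t}\in T_\ell.
\end{equation}
Require the types in $T_\ell$ to follow $f_\ell$, and take an equilibrium of the resulting finite game among the other types. On $G$ the actions form a strict equilibrium for the true state. So a type in $T_\ell$ who deviates loses at least a fixed positive amount on $G$, and gains at most a fixed amount elsewhere. If $q$ exceeds a constant $\bar q<1$ that depends only on the payoffs, no such deviation is profitable. We then have an equilibrium of the unrestricted game that succeeds on $G$.

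Given (c), take $G=F_t$ and let $T_\ell$ consist of the histories that occur on $F_t$. Lemma \ref{evident} now gives (d).
\end{proof}

No part of the precedence list can be discarded in general. Let there be two agents, let $x_1$ be uniform on $[k]$, and let $x_2=\theta(x_1)$, where the state is an arbitrary permutation of $[k]$. Each agent chooses a listing of $[k]$, and they succeed if $a_2=\theta\circ a_1$. Reporting one's precedence list solves this problem. Omitting the constant marginals, any rule that solves it satisfies $s_2(\theta\circ o)=\theta\circ s_1(o)$ for all $\theta$ and $o$. Hence $s_1=s_2$, and this map takes a different value on each of the $k!$ lists.

The proposition also tells us when the identification partitions alone determine what the agents can do.

\begin{corollary}\label{ident}
Fix an information structure. The following are equivalent.
\begin{enumerate}
\item[(a)] Every problem that is solvable in the long run is solved by a rule that ignores the precedence lists.
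\item[(b)] One list can be assigned to each cell of each agent so that, in every state $\theta$, the assigned lists form an element of $O(\pi^\theta)$.
\end{enumerate}
\end{corollary}

\begin{proof}
Under (b), take the rule given by Proposition \ref{main} and always evaluate it at the assigned lists. For the converse, apply (a) to the problem in which the actions are lists and $W_\theta=O(\pi^\theta)$. This problem is solved by $s_\ell(\phi,o)=o$.
\end{proof}

Condition (b) holds when everyone identifies the state. It also holds when all the $\pi^\theta$ have the same support, and hence for two agents with pairwise full support. With three agents, pairwise full support is not enough. Let $\theta\in\{0,1\}$, and let the signals be binary and uniform on the profiles with $x_1+x_2+x_3=\theta$ modulo $2$. The signals are pairwise independent and nothing is identified. But $O(\pi^0)$ and $O(\pi^1)$ are disjoint, because the first entries of the lists sum to $\theta$ modulo $2$.

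\subsection{The Rate of Coordination}

The strategies in Proposition \ref{main} use the empirical measure only to select a cell. An agent can instead use it directly, by playing
\begin{equation}\label{plug}
s_\ell\bigl(\hat\phi_{\ell t},\pr(h_{\ell t})\bigr).
\end{equation}
We now show that such strategies attain every feasible vector of exponential rates. Let $H(\cdot\Vert\cdot)$ denote relative entropy. We use the standard bounds from the method of types \cite[Chapter 12]{CT}. For every $\lambda\in[0,\infty]$, and every empirical measure $\psi$ of a word in $X_\ell^t$,
\begin{align}
\PP^\theta\bigl(H(\hat\pi_t\Vert\pi^\theta)\geq\lambda\bigr)&\leq(t+1)^{|X|}e^{-t\lambda},\label{upper}\\
\PP^\theta\bigl(\hat\phi_{\ell t}=\psi\bigr)&\geq(t+1)^{-|X|}e^{-tH(\psi\Vert\phi^\theta_\ell)}.\label{lower}
\end{align}

\begin{proposition}\label{speed}
Let $\lambda_\theta\in(0,\infty]$ for each $\theta$. The following are equivalent.
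\begin{enumerate}
\item[(a)] Along some infinite sequence of dates there are strategy profiles $f^t$ such that $\liminf-t^{-1}\log e^\theta(f^t)\geq\lambda_\theta$ for every $\theta$.
\item[(b)] Some precedence rule satisfies $s(\nu)\subset W_\theta$ for all $\theta$ and $\nu$ with $H(\nu\Vert\pi^\theta)<\lambda_\theta$.
\end{enumerate}
For the rule in (b), the strategies (\ref{plug}) fail in state $\theta$ with probability at most $(t+1)^{|X|}e^{-t\lambda_\theta}$ at every date $t\geq1$.
\end{proposition}

\begin{proof}
Suppose (b) holds. By (\ref{lists}), the actions (\ref{plug}) always lie in $s(\hat\pi_t)$. They can fail in state $\theta$ only if $H(\hat\pi_t\Vert\pi^\theta)\geq\lambda_\theta$. Thus (\ref{upper}) gives the last claim, and this implies (a).

Suppose (a) holds, and take $\theta$, $\nu$ and $\lambda$ with $H(\nu\Vert\pi^\theta)<\lambda<\lambda_\theta$. Let the signals be i.i.d.\ from $\nu$. By the law of large numbers, the likelihood ratio of $h_t$ under $\nu$ relative to $\pi^\theta$ is at most $e^{t\lambda}$ with probability tending to one. So the probability under $\nu$ that $f^t$ plays outside $W_\theta$ is at most
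$$
e^{t\lambda}\,e^\theta(f^t)+o(1),
$$
which tends to zero along the given dates. By Lemma \ref{key}, any finite number of the requirements $s(\nu)\subset W_\theta$ in (b) can be met by one rule.

The set of all precedence rules is a product of finite sets, so it is compact. Each requirement involves finitely many coordinates and therefore defines a closed subset. These subsets have the finite intersection property. Hence one rule meets all the requirements.
\end{proof}

\begin{corollary}\label{rate}
The limit $\lambda^*:=\lim_t-t^{-1}\log e_t$ exists in $[0,\infty]$. It is the largest $\lambda$ for which Proposition \ref{speed}(b) holds with all $\lambda_\theta=\lambda$. Suppose also that the problem is strict and the signals have pairwise full support. Then, for each $\lambda\in(0,\lambda^*)$ and all large $t$, some Bayesian Nash equilibrium fails with probability at most $(t+1)^{|X|}e^{-t\lambda}$.
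\end{corollary}

\begin{proof}
Let $\lambda^*$ be the upper limit of $-t^{-1}\log e_t$. If it is positive, Proposition \ref{speed}(a) holds with all $\lambda_\theta=\lambda^*$, and so does (b). If it is zero, (b) is vacuous. Conversely, whenever (b) holds with all $\lambda_\theta=\lambda$, the lower limit is at least $\lambda$. This proves the first two claims.

For the last claim we use relative entropy neighborhoods, as in \cite{FII}. Let $f$ be the profile (\ref{plug}) for a rule that attains $\lambda^*$. Put $V_\ell(\psi):=\min_\theta H(\psi\Vert\phi^\theta_\ell)$, and let $T_\ell$ be the histories with $V_\ell(\hat\phi_{\ell t})\leq\lambda$. Let $G$ be the event that $H(\hat\pi_t\Vert\pi^\theta)<\lambda^*$ for the true state and that $h_{\ell t}\in T_\ell$ for all $\ell$. Then $f$ succeeds on $G$. Taking marginals cannot increase relative entropy, so $G$ occurs whenever $H(\hat\pi_t\Vert\pi^\theta)\leq\lambda$. By (\ref{upper}), it remains only to verify (\ref{belief}) with $q$ tending to one.

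We claim that there is $\eta\in(0,\lambda^*-\lambda)$ such that, for all $\theta$, $\nu$ and $k\neq\ell$,
\begin{equation}\label{contract}
H(\nu\Vert\pi^\theta)\leq\min\{\lambda,H(\nu_\ell\Vert\phi^\theta_\ell)\}+\eta
\quad\Longrightarrow\quad H(\nu_k\Vert\phi^\theta_k)\leq\lambda.
\end{equation}
If not, compactness of $\Delta(\supp\pi^\theta)$ gives $\theta$, $k\ne\ell$ and $\nu$ with $H(\nu\Vert\pi^\theta)\leq H(\nu_\ell\Vert\phi^\theta_\ell)$ and $H(\nu\Vert\pi^\theta)\leq\lambda\leq H(\nu_k\Vert\phi^\theta_k)$. All three relative entropies must then equal $\lambda$. By the chain rule, the ratio $\nu(x)/\pi^\theta(x)$ on $\supp\pi^\theta$ is a function of $x_\ell$ alone and also of $x_k$ alone. Pairwise full support makes it constant. So $\nu=\pi^\theta$, which contradicts $\lambda>0$.

Now take $h_{\ell t}\in T_\ell$ with empirical measure $\psi$. The conditional law of $(\theta,\hat\pi_t)$ depends on $h_{\ell t}$ only through $\psi$. By (\ref{upper}) and (\ref{lower}),
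$$
\PP\bigl(H(\hat\pi_t\Vert\pi^\theta)>V_\ell(\psi)+\eta\bigm| h_{\ell t}\bigr)\leq\frac{(t+1)^{2|X|}e^{-t\eta}}{\min_\theta p_\theta}.
$$
Outside this event, (\ref{contract}) and $\lambda+\eta<\lambda^*$ show that $G$ occurs. This gives (\ref{belief}).
\end{proof}

Suppose each $W_\theta$ is a single profile $a^\theta$. Then Proposition \ref{speed}(b) asks only that agent $\ell$ play $a^\theta_\ell$ at every $\psi$ with $H(\psi\Vert\phi^\theta_\ell)<\lambda_\theta$. So $\lambda^*$ is the smallest Chernoff distance between $\phi^\theta_\ell$ and $\phi^{\theta'}_\ell$, over all $\ell,\theta,\theta'$ with $a^\theta_\ell\neq a^{\theta'}_\ell$. As in \cite{FII}, the correlation plays no role. In Example \ref{eg}, on the other hand, $\lambda^*=\log6$ is determined by the joint probability of $(0,0)$.

\subsection{Common Learning with Conversation}

Finally we return to the question of what is commonly learned, and let the agents talk. A \emph{conversation} has a fixed finite number of rounds. In each round a designated agent broadcasts a message from a fixed finite set. The conversation is held once, at date $t$. A message may depend on $t$, on the speaker's history and on the earlier messages. We impose no incentive constraints on it.

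A set $Q\subset\Theta$ is \emph{commonly learned with conversation} if, for some conversation and some message strategies, it is commonly learned when beliefs are also conditioned on the messages. Call $\theta$ and $\theta'$ \emph{twins} if $\phi^\theta_\ell=\phi^{\theta'}_\ell$ for all $\ell$ and $O(\pi^\theta)\cap O(\pi^{\theta'})\neq\emptyset$.

\begin{proposition}\label{talk}
A set $Q\subset\Theta$ is commonly learned with conversation if and only if it contains every twin of each of its elements.
\end{proposition}

\begin{proof}
\emph{Necessity.} Fix a conversation with which $Q$ is commonly learned. Define a coordination problem in which an action is a plan of what to say after each sequence of earlier messages. Agent 1's plan also specifies, for each complete transcript, a guess of whether $\theta\in Q$. There are finitely many plans. Let $W_\theta$ be the profiles of plans that lead to a correct guess in state $\theta$.

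Let agent 1 guess $Q$ when her posterior on $Q$ is at least $q$. The probability that she guesses $Q$ wrongly is at most $1-q$. The probability that she rejects $Q$ wrongly tends to zero. As $q<1$ is arbitrary, $e_t\to0$, and by Proposition \ref{main} some precedence rule $s$ solves the problem. If $\theta$ and $\theta'$ are twins, then $s(\pi^\theta)$ and $s(\pi^{\theta'})$ have a profile in common. The guess it produces is correct in both states. So $Q$ contains both or neither.

\emph{Sufficiency.} Put $n=\lfloor\sqrt t\rfloor$. Each agent announces the marginal $\phi$ for which $\hat\phi_{\ell t}\in N(\phi)$, if there is one, and the precedence list of her first $n$ signals. Let $G_t$ be the part of $F_t$ on which $\theta\in Q$ and each announced list covers the support of the announced marginal. Then $\PP^\theta(G_t)\to1$ for $\theta\in Q$. It suffices to show that, for any $q<1$, $G_t$ is eventually $q$-evident after the announcements.

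Fix a point of $G_t$, with state $\theta$ and announcements $\mu$. Take any point of $F_t$ with the same announcements, and let $\theta'$ be its state. The two states have the same marginals. By (\ref{lists}), the announced lists are in both $O(\pi^\theta)$ and $O(\pi^{\theta'})$. So $\theta'$ is a twin of $\theta$, and the second point is also in $G_t$. Hence $\PP(G_t\mid h_{\ell t},\mu)=\PP(F_t\mid h_{\ell t},\mu)$.

Let $\alpha$ be the smallest positive probability of a signal profile in any state. By Lemma \ref{evident}, agent $\ell$ is nearly sure of her cell, so $\PP(\theta\mid h_{\ell t})\geq p_\theta/2$ for large $t$. Given $\theta$ and $h_{\ell t}$, the first $n$ signal profiles take their actual values with probability at least $\alpha^n$. If in addition $F_t$ occurs, the announcements are $\mu$. Therefore, for large $t$,
$$
1-\PP(F_t\mid h_{\ell t},\mu)\leq\frac{Ce^{-ct}}{p_\theta\alpha^n/2-Ce^{-ct}}.
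$$
Since $n\le\sqrt t$, the right side tends to zero uniformly on $G_t$.
\end{proof}

\section{Conclusion}

In finite i.i.d.\ models, the problems that agents can solve in the long run are determined by their identification partitions and by the precedence lists they can hold together. Some questions remain. When a problem is not solvable we do not compute $\lim e_t$, and the lower bound supplied by Lemma \ref{key} is extremely small. The equilibrium results for general payoffs need strictness. We have shown that equilibria approach the optimal rate only under pairwise full support.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{evident}}

\emph{Part (1).} Let $\psi\in N(\phi)$. The inequalities for $S=\{x\}$ and for its complement give $(1-\varepsilon)\phi(x)\leq\psi(x)\leq(1+\varepsilon)\phi(x)$. So $\psi$ and $\phi$ have the same support. Let $\phi\neq\phi'$ be two marginals of one agent. On $N(\phi)$, the difference $H(\psi\Vert\phi')-H(\psi\Vert\phi)$ is either identically infinite, or continuous and positive at $\psi=\phi$. We can therefore choose $\varepsilon\in(0,1)$ and $\beta>0$ so that, for all such pairs,
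\begin{equation}\label{sep}
H(\psi\Vert\phi')-H(\psi\Vert\phi)\geq\beta\qquad\text{for all }\psi\in N(\phi).
\end{equation}
Applying (\ref{sep}) in both orders shows that $N(\phi)$ and $N(\phi')$ are disjoint.

\emph{Part (2).} If $\phi^\theta_\ell(S)\in\{0,1\}$, the inequality for $S$ holds almost surely in state $\theta$. Otherwise $g(\phi^\theta_\ell(S))>\phi^\theta_\ell(S)$, and by Hoeffding's inequality it fails with exponentially small probability. There are finitely many pairs $(\ell,S)$.

\emph{Part (3).} Let $h_{\ell t}$ occur on $F_t$, with empirical measure $\psi\in N(\phi)$, where $\phi$ is one of agent $\ell$'s marginals. By (\ref{sep}) and Bayes' rule, she assigns probability at most $e^{-t\beta}/\min_\theta p_\theta$ to the states in which her marginal is not $\phi$. It is therefore enough to fix any $\theta$ with $\phi^\theta_\ell=\phi$, an agent $k\neq\ell$ and a set $S\subset X_k$, and to show that
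\begin{equation}\label{viol}
\PP^\theta\bigl(\hat\phi_{kt}(S)>g(\phi^\theta_k(S))\bigm|h_{\ell t}\bigr)
\end{equation}
is exponentially small, uniformly in $h_{\ell t}$.

For $x\in\supp\phi$ let $\kappa(x):=\pi^\theta(x_k\in S\mid x_\ell=x)$. For $u\in(0,1)$ let $S_u:=\{x\in\supp\phi:\kappa(x)>u\}$. Given $\theta$ and $h_{\ell t}$, the frequency $\hat\phi_{kt}(S)$ is an average of $t$ independent indicators. Its mean is
$$
\sum_x\psi(x)\kappa(x)=\int_0^1\psi(S_u)\,du\leq\int_0^1g(\phi(S_u))\,du\leq g\left(\int_0^1\phi(S_u)\,du\right)=g(\phi^\theta_k(S)).
$$
If $\kappa$ takes only the values $0$ and $1$, the frequency equals its mean, so (\ref{viol}) is zero. Otherwise $\phi(S_u)$ takes different values on two intervals of positive length. Since $g$ is strictly concave, the second inequality then has a gap $\gamma>0$ that does not depend on $t$ or $h_{\ell t}$. By Hoeffding's inequality, (\ref{viol}) is at most $e^{-2\gamma^2t}$. \qed

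\subsection*{Proof of Lemma \ref{canon}}

\emph{Step (1): A common stretching.} Put $M:=m\cdot m!$. Let $w,w'\in Z^m$ have the same empirical measure and the same precedence list $(a_1,\dots,a_d)$. We construct even maps $u,u':[M]\to[m]$ with $w\circ u=w'\circ u'$.

Let $\Pi:=\{(i,j):w(i)=w'(j)\}$. Let $i_c$ and $j_c$ be the first positions of $a_c$ in $w$ and $w'$, and put $i_{d+1}=j_{d+1}=m+1$. For $c=1,\dots,d$ in turn, write down the following elements of $\Pi$:
\begin{itemize}
\item the pair $(i_c,j_c)$;
\item for $i=i_c+1,\dots,i_{c+1}-1$, the pair $(i,j_b)$, where $b\leq c$ is such that $w(i)=a_b$;
\item for $j=j_c+1,\dots,j_{c+1}-1$, the pair $(i_b,j)$, where $b\leq c$ is such that $w'(j)=a_b$.
\end{itemize}
These pairs are distinct, and in each coordinate the values first appear in the order $1,\dots,m$. Let $K(a)$ be the number of occurrences of $a$ in $w$, which is also the number in $w'$. Append further pairs until each $(i,j)\in\Pi$ has been written exactly $m!/K(w(i))$ times. Each value then occurs $m!$ times in each coordinate. The two coordinates of this sequence are the maps $u$ and $u'$.

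\emph{Step (2): The case $B=1$.} Even maps $[n]\to[m]$ correspond one-to-one to $m$-equipartitions of $[n]$, by numbering the blocks in the order of their least elements. A composition of even maps is even, and it corresponds to a coarsening. Take $n_1=n$ from Result \ref{hdr}, applied with $k=m$, the above $M$, and $r^{|Z|^m}$ colors.

Given $\chi$, color each even map $\sigma:[n]\to[m]$ by the vector $(\chi(w\circ\sigma))_{w\in Z^m}$. Result \ref{hdr} gives an even map $\tau:[n]\to[M]$ such that, for each $w$, the color $\chi(w\circ u\circ\tau)$ is the same for all even $u:[M]\to[m]$. Call this color $\Gamma(w)$. By Step (1), $\Gamma(w)=\Gamma(w')$ whenever $w$ and $w'$ have the same empirical measure and precedence list. Take $\rho_1=u\circ\tau$ for any even $u$.

\emph{Step (3): Induction on $B$.} Choose $n_1,\dots,n_{B-1}$ for $B-1$ words and $r^{|Z|^m}$ colors. Then choose $n_B$ for one word and $r^{J}$ colors, where $J=|Z|^{n_1+\dots+n_{B-1}}$. Given $\chi$, color $v\in Z^{n_B}$ by the function $\chi(\cdot,\dots,\cdot,v)$, and let $\rho_B$ be the map from Step (2). Next color $(v^1,\dots,v^{B-1})$ by the function $w\mapsto\chi(v^1,\dots,v^{B-1},w\circ\rho_B)$ on $Z^m$, and let $\rho_1,\dots,\rho_{B-1}$ be the maps from the induction hypothesis. The first choice gives the required dependence on $w^B$, whatever the other arguments are. The second gives it for $w^1,\dots,w^{B-1}$. \qed

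\subsection*{Frequencies Alone Fail in Example \ref{eg}}

Let $Y_\ell\in\mathbb Z^3$ count agent $\ell$'s signals $1,2,3$ up to date $t$. In each state $(Y_1,Y_2)$ is a sum of $t$ bounded i.i.d.\ vectors. By Figure \ref{f1}, the possible summands include zero and generate the group $\mathbb Z^6$. Choose $R$ so that, for all $t$, each $Y_\ell$ is within $R\sqrt t$ of its mean with probability at least $11/12$. Call such values central.

By the local limit theorem, for large $t$ every pair of central values has probability at least a constant multiple of $t^{-3}$. Every value of $Y_\ell$ has probability at most a constant multiple of $t^{-3/2}$. So there is $\gamma>0$ such that, in every state and for large $t$, the probability of a pair of central values is at least $\gamma$ times the product of their marginal probabilities.

Suppose each agent's strategy depends only on $Y_\ell$, whose law is the same in all states. Each agent has an action that she takes with probability at least $1/3$. The probability that she takes it and $Y_\ell$ is central is at least $1/4$. Let these actions be $i$ and $j$. In state $(i,j)$ the agents then fail with probability at least $\gamma/16$.

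\end{document}
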